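# A finitely terminating method for solvable management equilibrium models from an arbitrary starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a method which, in exact real arithmetic, finds an exact solution of every solvable management equilibrium model from any starting point. No monotonicity, non-degeneracy or isolatedness of solutions is assumed. Near the solution set, the method stops after one linear system. From a general starting point it solves $O(\Gamma n^{3/2}\log^2(2n\eta))$ linear systems, where $\Gamma=\min\{(9\eta)^\nu,\ 24\eta^2\,2^{\,n-n/(12\eta^2)}\}$. Here $n$ is the number of complementary pairs, $\nu$ is the number of negative eigenvalues of the form $x^Ty$ on the null space of the linear equations, and $\eta$ is an error bound constant on a ball around the starting point. This count assumes that $\eta$ and a bound on the distance to the solution set are given; otherwise a doubling scheme applies. For each fixed $\nu\ge1$, the exponent $\nu$ cannot be lowered unless the strong exponential time hypothesis fails.

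**Keywords**—Management equilibrium model; error bound; finite termination; global convergence; degenerate solution

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the management equilibrium model asks for $(x,y,z)\in R^{2n+l}$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad Mx-Ny=Qz+q. \tag{1}$$

It contains the standard, horizontal and mixed linear complementarity problems (LCPs), and hence many market, game, contact and traffic models [2]. We assume that (1) has a solution.

Zhang [1] proposed a smoothing Levenberg–Marquardt method for (1), following the error bound approach of [3]. The main theorem of [1] asserts quadratic convergence from points sufficiently close to a solution, which may be degenerate. Its proof uses a second-order remainder estimate with one constant for all base points (inequality (7) there). The smoothed Fischer–Burmeister function is positively homogeneous and not linear, so no such constant exists near a degenerate solution. We use a different method and do not rely on that proof.

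Local quadratic convergence for (1) is known for the LP-Newton method and a constrained Levenberg–Marquardt method [4,5]. They need only a piecewise error bound, which affine data always satisfy, and they solve an inequality-constrained subproblem at each step. Finite termination by linear algebra is known for linear programs [6], for sufficient LCPs [7], and under regularity conditions [8].

Away from the solution set the problem is NP-hard [9], and the general exact method is to examine the $2^n$ complementary branches. Interior-point bounds, including the recent one of Ma, Végh and Vladu, require a sufficient matrix [10,11]. For quadratic programs with $\nu$ negative eigenvalues, the grid method of Vavasis [12] and its extension [13] give approximate solutions, at a cost that grows as a power of the inverse accuracy. The exact problem is NP-hard already for $\nu=1$ [14].

We strengthen the theorem of [1] in two ways, for arbitrary solvable data.

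- Near the solution set, quadratic convergence is replaced by exact termination after one linear system.
- The closeness assumption is removed. From any point, an exact solution is found at a cost bounded in terms of $n$, $\nu$ and the error bound constant $\eta$ alone. The cost is polynomial in $n$ and $\eta$ for fixed $\nu$. For fixed $\eta$ it is exponentially smaller than $2^n$, whatever $\nu$ is.

To our knowledge, neither statement was known for general data. Several ingredients are borrowed. The grid on the negative eigenspace is from [12], and the omission of small eigenvalues is as in [15]. Restarting under an error bound is standard [16]. Fixing large variables and using gaps between scales go back to Tardos [17] and Vavasis and Ye [18]. Thresholding by a power of the residual is from [19].

Section II reformulates (1). Section III gives the error bound and three ways of improving an approximate solution. Section IV presents the algorithm and the main theorem. Section V shows that the exponent $\nu$ is sharp.

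We write $\|\cdot\|$ for the Euclidean norm, $B(u,\rho)$ for a closed ball, $u_Z$ for the subvector with indices in $Z$, and $u_-=\max\{-u,0\}$. Arithmetic is exact, and a minimum-norm problem with linear equations counts as one linear system. All constants hidden in $O(\cdot)$ are absolute.

## II. EQUIVALENT CONVERSION OF THE MODEL

Put $u=(x,y)\in R^{2n}$, $\xi=(u,z)$ and $L=(M,-N,-Q)$. We call $\{i,n+i\}$ a *pair*, and each of its indices the *partner* of the other. Define

$$r(u)=\|\min\{x,y\}\|,\qquad \theta(\xi)=\|L\xi-q\|+r(u),$$

$$\mathcal A=\{u: Mx-Ny-q\in\operatorname{range}Q\},\qquad S=\{u\in\mathcal A: r(u)=0\}.$$

Then $\xi$ solves (1) if and only if $\theta(\xi)=0$. A vector $u$ extends to a solution of (1) if and only if $u\in S$, and $z$ is then found from one linear system.

Let $W$ be the subspace parallel to $\mathcal A$. The quadratic form $x^Ty$ on $W$ has its eigenvalues in $[-\frac12,\frac12]$. The number $\nu$ of negative ones is called the *index* of the model. Monotone models are those with $\nu=0$.

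**Lemma 2.1** Let $u\in R^{2n}$.

a) Every entry of $u$ is at least $-r(u)$, and every pair contains an entry that is at most $r(u)$.

b) $r(u)\le \operatorname{dist}(u,S)$.

c) If $Z$ meets every pair and $u_a>0$ for all $a\notin Z$, then $r(u)\le\|u_Z\|$.

**Proof.** Part a) follows from the definition of $r$. Part b) holds because $r$ is Lipschitz with constant 1. For c), the minimum in each pair is either an entry indexed by $Z$, or is positive and at most such an entry. □

## III. ESTIMATION OF THE ERROR BOUND AND REDUCTION OF THE RESIDUAL

We start from Hoffman's bound [20].

**Lemma 3.1** If $P=\{w: D_1w=d_1,\ D_2w\ge d_2\}$ is nonempty, there is $c>0$ such that $\operatorname{dist}(w,P)\le c(\|D_1w-d_1\|+\|(D_2w-d_2)_-\|)$ for all $w$.

The next result is known; see [21] and [1, Theorem 2.1]. We include a proof for completeness.

**Theorem 3.1** For every closed ball $B$ there is $\eta\ge1$ such that

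$$\operatorname{dist}(u,S)\le\eta\, r(u)\qquad\text{for all }u\in\mathcal A\cap B. \tag{2}$$

**Proof.** Let $I$ contain one index from each pair. Let $D_I$ be the compact set of $u\in\mathcal A\cap B$ for which $I$ selects a minimal entry of each pair. Finitely many such sets cover $\mathcal A\cap B$.

Put $S_I=\{u\in\mathcal A:u\ge0,\ u_I=0\}\subseteq S$. On $D_I$ we have $\|u_I\|=r(u)$ and $\|u_-\|\le\sqrt2\,r(u)$. If $S_I\neq\emptyset$, Lemma 3.1 gives (2) on $D_I$. Otherwise $r$ has no zero on $D_I$, and (2) holds there by compactness. □

We now show that a small residual can be removed at once. Let $0<\theta(\xi)<1$ and put $\tau_j=\theta(\xi)^{j/(n+2)}$. By Lemma 2.1 a), at most $n$ entries of $u$ exceed $\tau_{n+2}=\theta(\xi)$. Hence one of the intervals $(\tau_{j+1},\tau_j]$, $1\le j\le n+1$, contains no entry of $u$. For such a $j$, put $Z=\{a:u_a\le\tau_{j+1}\}$ and consider

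$$\min\ \|\xi'-\xi\|\quad\text{s.t.}\quad L\xi'=q,\quad u'_Z=0. \tag{3}$$

**Theorem 3.2** There is $\delta\in(0,1)$, depending only on the data, such that whenever $0<\theta(\xi)\le\delta$, problem (3) is feasible and its minimizer solves (1).

**Proof.** For $Z\subseteq\{1,\dots,2n\}$ put $\theta_Z(\xi)=\|L\xi-q\|+\|u_Z\|$. If $\theta_Z$ has no zero, its infimum is positive, because the range of an affine map is closed. If it has zeros, Lemma 3.1 bounds the distance to them by a multiple of $\theta_Z$. There are finitely many $Z$, so one constant $c>0$ satisfies

- $\inf\theta_Z\ge1/c$ for all $Z$ of the first kind;
- $\operatorname{dist}(\cdot,\theta_Z^{-1}(0))\le c\,\theta_Z$ for all $Z$ of the second kind.

Choose $\delta\in(0,1)$ with $c(1+\sqrt{2n})\,\delta^{1/(n+2)}<1$. For the set $Z$ in (3), Lemma 2.1 a) gives $|u_a|\le\tau_{j+1}$ on $Z$. Therefore

$$\theta_Z(\xi)\le(1+\sqrt{2n})\,\tau_{j+1}<\tau_j/c<1/c .$$

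So (3) is feasible, and its minimizer lies at distance less than $\tau_j$ from $\xi$. The entries of $u$ outside $Z$ exceed $\tau_j$, so they remain positive. Since $Z$ meets every pair, Lemma 2.1 c) completes the proof. □

To reduce a large residual we use the barrier method, in the following form ([22, Theorem 2.4.1]; see also [23]).

**Lemma 3.2** Let $D$ be a bounded set defined by $k$ strict linear or convex quadratic inequalities. Suppose that $D$ has diameter at most $A$ and contains an open ball of radius $a$ about a given point. For a linear function $f$ and $0<\gamma<1$, the logarithmic barrier method finds a point of $D$ with $f\le\inf_Df+\gamma(\sup_Df-\inf_Df)$ in $O(\sqrt k\log(2kA/(a\gamma)))$ Newton steps.

For $\eta\ge1$ put

$$\Gamma(\eta)=\min\big\{(9\eta)^\nu,\ 24\eta^2\,2^{\,n-n/(12\eta^2)}\big\}.$$

We assume that an orthonormal basis of $W$ consisting of eigenvectors of the form $x^Ty$ has been computed once.

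**Theorem 3.3** Let $\eta\ge1$, $R>0$, $u\in\mathcal A$ and $r(u)\le R$. There is a procedure $H(u,R)$ that solves $O(\Gamma(\eta)\sqrt n\log(2n\eta))$ linear systems and either reports failure or returns $v\in\mathcal A$ with

$$\|v-u\|\le R,\qquad r(v)\le R/(2\eta).$$

It does not report failure if $\operatorname{dist}(u,S)\le R$.

**Proof.** Put $\varepsilon=1/(2\eta)$, $U=W\cap B(0,1)$ and $b_a=\min\{u_a/R,3\}$. By Lemma 2.1 a), $b\ge-1$, and the partner of a truncated entry is at most 1. For $d\in U$, the minimum in such a pair is thus attained at the partner, both in $u/R+d$ and in $b+d$. Hence

$$r(u+Rd)=R\,r(b+d),\qquad -2\le b+d\le4\qquad(d\in U). \tag{4}$$

We construct a family of at most $\Gamma(\eta)$ convex quadratic functions $g$ on $W$ with three properties:

- (i) $|g|\le20n$ on $U$.
- (ii) $r(b+d)^2\le h_g(d):=g(d)+6\|(b+d)_-\|_1$ on $U$.
- (iii) If $d^*\in U$ and $r(b+d^*)=0$, then some member satisfies $h_g(d^*)=g(d^*)\le\frac34\varepsilon^2$.

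We give two families, and the procedure uses the smaller one. For both, (ii) follows from the inequalities

$$\min\{\alpha,\beta\}^2\le\alpha\beta+6(\alpha_-+\beta_-),\qquad \min\{\alpha,\beta\}^2\le\alpha^2+6\beta_- ,$$

which hold for $\alpha,\beta\in[-2,4]$. To see the first, assume $\alpha\le\beta$. The case $\alpha\ge0$ is clear, and for $\alpha<0$ we have $\alpha^2-\alpha\beta=|\alpha|(|\alpha|+\beta)\le6|\alpha|$. The second is clear unless $\beta<0$, and then $\beta^2\le2\beta_-$.

*First family.* Let $E\subseteq W$ be spanned by the eigenvectors with eigenvalue below $-\varepsilon^2/4$. Let $P$ be the orthogonal projector onto $E$, and let $\nu'=\dim E\le\nu$. In orthonormal coordinates on $E$, let $C$ be the set of points of the lattice $(2\varepsilon/\sqrt{\nu'})\mathbb Z^{\nu'}$ with norm at most $1+\varepsilon$. If $\nu'=0$, let $C=\{0\}$.

Every point of the unit ball of $E$ is within $\varepsilon$ of $C$. The lattice cubes centred at the points of $C$ lie in a ball of radius 2, and the unit ball has volume at most $(2\pi e/\nu')^{\nu'/2}$. Hence $|C|\le(\sqrt{2\pi e}/\varepsilon)^{\nu'}\le(9\eta)^{\nu}$. For $c\in C$ put

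$$g_c(d)=\sum_{i=1}^n(b+d)_i(b+d)_{n+i}+\tfrac12\|Pd-c\|^2+\tfrac14\varepsilon^2\|d\|^2 .$$

The quadratic part is diagonal in the eigenbasis, with nonnegative coefficients, so $g_c$ is convex. By (4), $|g_c|\le16n+4$ on $U$, which gives (i). For (iii), take $c$ with $\|Pd^*-c\|\le\varepsilon$.

*Second family.* Put $p=\lceil11\eta^2\rceil\le12\eta^2$. Divide the pairs into $p$ groups, possibly empty, each containing at least $\lfloor n/p\rfloor$ pairs. In each pair, mark one index at which $b$ is minimal. Consider the sets $I$ that contain one index from each pair and that use the marked indices throughout at least one group. Their number is at most

$$p\,2^{\,n-\lfloor n/p\rfloor}\le24\eta^2\,2^{\,n-n/(12\eta^2)}.$$

Put $g_I(d)=\|(b+d)_I\|^2$. Property (i) follows from (4).

For (iii), choose a group on which the squared norm of $d^*$ is at most $1/p$. Let $I$ use the marked indices in this group, and zero entries of $b+d^*$ elsewhere. Let $a$ be a marked index in the group, with partner $a'$. If $(b+d^*)_a>0$, then $(b+d^*)_{a'}=0$, and so

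$$(b+d^*)_a=b_a-b_{a'}+d^*_a-d^*_{a'}\le d^*_a-d^*_{a'} .$$

Hence $g_I(d^*)\le2/p\le\frac34\varepsilon^2$.

*The procedure.* For each $g$ in the family, minimize $\tau$ over the set $D$ of $(d,s,\tau)\in W\times R^{2n}\times R$ with

$$\|d\|^2<1,\qquad 0<s_a<4,\qquad s_a+b_a+d_a>0\quad(1\le a\le2n),\qquad g(d)+6\sum_as_a<\tau<72n .$$

By (i) and (4), $\inf_D\tau=\min_Uh_g$. Also $h_g(d)\le\tau$ and $-20n<\tau<72n$ on $D$. The set $D$ is defined by $6n+3$ inequalities and has diameter $O(n)$. It contains the open ball of radius $1/2$ about $(0,(2,\dots,2),70n)$.

Lemma 3.2 therefore gives $d\in U$ with $h_g(d)\le\min_Uh_g+\varepsilon^2/4$ in $O(\sqrt n\log(2n\eta))$ Newton steps. If one of the points so found satisfies $r(b+d)\le\varepsilon$, return $v=u+Rd$; by (4) it has the required properties. Otherwise report failure.

Finally, let $u^*\in S$ and $\|u^*-u\|\le R$. Then $d^*=(u^*-u)/R\in U$, and $r(b+d^*)=0$ by (4). By (ii) and (iii), one of the computed points satisfies $r(b+d)^2\le\varepsilon^2$. □

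Repeating $H$ gives only linear convergence. For exact termination we need a nearby point from which $\|w_Z\|$ cannot be decreased quickly, as in Ekeland's principle [24]. The conjugate gradient method, with a stopping rule of the kind used in [25], supplies one. The length of the step does not depend on the conditioning of the subsystem.

**Lemma 3.3** Let $v\in\mathcal A$, $Z\subseteq\{1,\dots,2n\}$ and $\Lambda>0$. At most $2n$ conjugate gradient steps give $w\in\mathcal A$ with

$$\|w_Z\|\le\|v_Z\|,\qquad\|w-v\|\le2\Lambda\sqrt{2n}\,\|v_Z\|, \tag{5}$$

$$\|w'_Z\|\ge\|w_Z\|-\|w'-w\|/\Lambda\qquad\text{for all }w'\in\mathcal A. \tag{6}$$

**Proof.** Apply the conjugate gradient method to $\frac12\|w_Z\|^2$ on $\mathcal A$, starting at $w^0=v$. Let $g_j\in W$ be the gradient at $w^j$, and put $s_j=\|w^j_Z\|$. Stop at the first $j=J$ with $\|g_j\|\le s_j/\Lambda$, and put $w=w^J$.

The standard identities [26] are as follows. The gradients are mutually orthogonal, and

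$$w^{j+1}-w^j=-\alpha_j\|g_j\|^2\sum_{i\le j}\frac{g_i}{\|g_i\|^2},\qquad s_j^2-s_{j+1}^2=\alpha_j\|g_j\|^2,$$

where $\alpha_j>0$ is the step size. Orthogonality gives $J\le\dim W\le2n$.

For $i\le j<J$ we have $\|g_i\|>s_i/\Lambda\ge s_j/\Lambda>0$. Hence

$$\|w^{j+1}-w^j\|=(s_j^2-s_{j+1}^2)\Big(\sum_{i\le j}\|g_i\|^{-2}\Big)^{1/2}\le2\Lambda\sqrt{2n}\,(s_j-s_{j+1}).$$

Summing over $j$ gives (5). For $w'\in\mathcal A$,

$$s_J\|w'_Z\|\ge w_Z^Tw'_Z=s_J^2+g_J^T(w'-w)\ge s_J^2-s_J\|w'-w\|/\Lambda .$$

This gives (6) if $s_J>0$, and (6) is trivial if $s_J=0$. □

This computation takes $O(n^3)$ operations, and we count it as one linear system.

## IV. ALGORITHM AND CONVERGENCE

Put $T=\lceil\log_2(64\eta n)\rceil$. Let $H^T(u,R)$ be the result of $T$ successive calls of $H$, starting at $u$, with radii $R,R/2,\dots,2^{1-T}R$. If no call fails, then $v=H^T(u,R)$ satisfies

$$\|v-u\|\le2R,\qquad r(v)\le2^{-T}R/\eta . \tag{7}$$

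**Algorithm 4.1**

Step 1: Choose any $\xi^0\in R^{2n+l}$. If $\theta(\xi^0)=0$, stop. If $0<\theta(\xi^0)<1$, solve (3) with $\xi=\xi^0$, and stop if this yields a solution of (1).

Step 2: Let $u^0$ be the projection of $(x^0,y^0)$ onto $\mathcal A$, and stop if $r(u^0)=0$. Choose $\rho\ge r(u^0)$ and $\eta\ge1$. Put $R_0=\rho$ and $k=0$.

Step 3: Put $Z=Z_k=\{a:u^k_a\le4R_k\}$ and $v=H^T(u^k,R_k)$. If $\|v_Z\|>R_k/(8\eta\sqrt{2n})$, put $u^{k+1}=v$, $R_{k+1}=2^{-T}R_k$, increase $k$ by one and repeat Step 3.

Step 4: Compute $w$ from $v$ and $Z$ by Lemma 3.3 with $\Lambda=4\eta$. Put $s=\|w_Z\|$. If $s=0$, stop and return $w$.

Step 5: Put $u^{k+1}=H^T(w,\eta s)$ and $R_{k+1}=2^{-T}\eta s$. Increase $k$ by one and go to Step 3.

The run is abandoned if a call of $H$ reports failure.

**Theorem 4.1** Suppose that (1) has a solution.

a) There is $\delta>0$ such that, for every $\xi^0$ with $\theta(\xi^0)\le\delta$, Algorithm 4.1 stops in Step 1 with an exact solution, after at most one linear system. This applies in particular to all $\xi^0$ sufficiently close to the solution set.

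b) For every $\xi^0$, the run either returns an exact solution or is abandoned, within $n+1$ iterations and

$$O\big(\Gamma(\eta)\,n^{3/2}\log^2(2n\eta)\big) \tag{8}$$

linear systems.

c) The run is not abandoned if $\rho\ge\operatorname{dist}(u^0,S)$ and (2) holds on $B(u^0,4\rho)$. Such $\rho$ and $\eta$ exist for every $\xi^0$.

**Proof.** Part a) is Theorem 3.2, together with the fact that $\theta$ is globally Lipschitz. We prove b) and c) in three steps. In the first two we consider the run up to a possible failure of $H$, and we do not use (2).

*First, we bound the movement of the iterates.* Suppose that $r(u^k)\le R_k$, which holds for $k=0$. By Lemma 2.1 a), $Z_k$ meets every pair. By (7), $\|v-u^k\|\le2R_k$.

If Step 4 is reached, then (5) gives

$$\|w-v\|\le8\eta\sqrt{2n}\,\|v_Z\|\le R_k,\qquad \eta s\le R_k/8 .$$

Thus $w_a>R_k$ for $a\notin Z_k$, and Lemma 2.1 c) gives $r(w)\le s$. If $s=0$, then $w\in S$. Otherwise $H$ may be called at $(w,\eta s)$, and Step 5 moves by at most $2\eta s\le R_k/4$.

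So all points produced in iteration $k$ lie within $\frac{13}4R_k$ of $u^k$. If the iteration is completed, then

$$R_{k+1}\le R_k/64,\qquad r(u^{k+1})\le R_{k+1}/\eta . \tag{9}$$

By induction these statements hold for every $k$. Since $\frac{13}4\cdot\frac{64}{63}<4$, all these points lie in $B(u^0,4\rho)$.

*Next, we show that each completed iteration makes $Z_{k+1}$ a proper subset of $Z_k$.* For $a\notin Z_k$ we have $u^{k+1}_a>\frac34R_k>4R_{k+1}$. Hence $Z_{k+1}\subseteq Z_k$.

If the iteration ends in Step 3, some $a\in Z_k$ satisfies

$$|u^{k+1}_a|>\frac{R_k}{16\eta n}\ge4\cdot2^{-T}R_k=4R_{k+1}.$$

If it ends in Step 5, then (6) and (7) give

$$\|u^{k+1}_{Z_k}\|\ge s-\frac{2\eta s}{4\eta}=\frac s2 .$$

So some $a\in Z_k$ satisfies

$$|u^{k+1}_a|\ge\frac{s}{2\sqrt{2n}}>\frac{s}{16n}\ge4R_{k+1}.$$

In both cases $u^{k+1}_a\ge-R_{k+1}$, by (9) and Lemma 2.1 a). Therefore $u_a^{k+1}>4R_{k+1}$, that is, $a\notin Z_{k+1}$.

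Since $n\le|Z_k|\le2n$, at most $n$ iterations can be completed. There are thus at most $2(n+1)T$ calls of $H$ and $n+1$ uses of Lemma 3.3. Theorem 3.3 gives (8), which proves b).

*Last, we show that $H$ does not fail under the assumptions of c).* The first call is made at $(u^0,\rho)$, and $\operatorname{dist}(u^0,S)\le\rho$. Every later call is made at some $(u,R)$ with $u\in\mathcal A\cap B(u^0,4\rho)$ and $r(u)\le R/\eta$. Then (2) gives $\operatorname{dist}(u,S)\le R$. By Theorem 3.3, no call fails. Suitable parameters exist by Lemma 2.1 b) and Theorem 3.1. □

The parameters need not be known in advance.

**Corollary 4.1** Let $\rho^*=\operatorname{dist}(u^0,S)>0$, and suppose that (2) holds on $B(u^0,8\rho^*)$ with a constant $\eta^*\ge1$. Run Algorithm 4.1 with $\eta=2^j$ and $\rho=2^ir(u^0)$, for $j=0,1,2,\dots$ and $0\le i\le j$. An exact solution is obtained after $O(\Gamma(2\eta^*)\,n^{3/2}\log^4(2n\eta^*))$ linear systems.

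**Proof.** Take $j$ with $\eta^*\le2^j<2\eta^*$. Since $r(u^0)\le\rho^*\le\eta^*r(u^0)$, some $i\le j$ gives $\rho^*\le\rho<2\rho^*$. This run succeeds by Theorem 4.1 c). At most $(j+1)^2$ runs are made, each obeys (8), and $\Gamma$ is nondecreasing. □

Between the local and the global case, only the pairs that the starting point leaves undecided contribute to the exponent.

**Corollary 4.2** Let $\rho\ge\operatorname{dist}(u^0,S)>0$, and suppose that (2) holds on $B(u^0,5\rho)$. Let $J$ be the set of indices whose partner has a value above $10\rho$ in $u^0$. Then an exact solution can be found within the bound (8), with $\nu$ replaced by the index of $x^Ty$ on $\{d\in W:d_J=0\}$. This index is at most the number of pairs in which both entries of $u^0$ are at most $10\rho$.

**Proof.** Every solution in $B(u^0,10\rho)$ vanishes on $J$. Add the equations $u_J=0$ to the model, and let $\tilde u$ be the projection of $u^0$ onto the new affine set. This set contains a solution $u^*$ with $\|u^*-u^0\|\le\rho$. Hence $\|\tilde u-u^0\|\le\rho$ and $\|\tilde u-u^*\|\le\rho$.

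A point of the new affine set in $B(\tilde u,4\rho)$ lies within $5\rho$ of both $u^0$ and $u^*$. Its nearest solution therefore lies in $B(u^0,10\rho)$ and solves the new model. So (2) holds for the new model on $B(\tilde u,4\rho)$, and Theorem 4.1 applies. Finally, pairs that meet $J$ contribute nothing to the restricted form, and each other pair contributes at most one negative direction. □

**NOTE:** The bound (8) depends on $q$ and on the starting point only through $\eta$. In particular, it does not involve the smallest positive entry of a solution. It therefore does not follow from running an approximation scheme until a local theorem takes over, since the required accuracy is not controlled by $n$ and $\eta$. For example, the model $y=2x+q$ with $n=1$ and $q>0$ satisfies (2) globally with $\eta=\sqrt5$. Yet at $x=-2q$, which is arbitrarily close to the solution when $q$ is small, the smaller entry is $y$, and the branch $y=0$ contains no solution.

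The proof of Theorem 3.3 also shows that only eigenvalues below $-1/(16\eta^2)$ need be counted in $\nu$.

## V. SHARPNESS OF THE EXPONENT

The strong exponential time hypothesis (SETH) [27] implies that, for no $\gamma>0$, satisfiability of CNF formulas in $K$ variables can be decided in $2^{(1-\gamma)K}$ operations times a polynomial in the size of the formula. The idea of hiding many binary choices behind one concave direction is due to Pardalos and Vavasis [14] and Matsui [28]. Here we must also control the error bound constant.

**Theorem 5.1** Fix an integer $\nu\ge1$ and $0<\gamma<1$. Consider solvable models (1) with integer data and index at most $\nu$, given together with a constant $\eta$ for which (2) holds on all of $\mathcal A$. Suppose that an algorithm solves all of them in $\eta^{\nu-\gamma}$ operations times a polynomial in the input size. Then CNF satisfiability can be decided, in the same model of computation, in $2^{(1-\gamma/\nu)K}$ operations times a polynomial. Thus SETH fails in that model.

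**Proof.** After padding, let $K=\nu t$, and split the variables into $\nu$ chains of length $t$. In each chain, introduce unknowns $\alpha_j,\beta_j,c_j$ for $1\le j\le t$, and write

$$\mu_j=\alpha_j+\beta_j,\qquad\pi_j=\alpha_j-\beta_j+2c_j,\qquad\pi_0=0 .$$

Impose the equations

$$\mu_j=2^{j+2}-2+\pi_{j-1}, \tag{10}$$

and form the complementary pairs

$$(\alpha_j,\beta_j),\qquad(\alpha_j,1-c_j),\qquad(\beta_j,1+c_j).$$

We may assume that each clause contains each variable at most once. For each clause add the pair $(\sigma,0)$, where $\sigma=\sum(1\pm c_j)-2$. The sum runs over the literals of the clause, with the sign $+$ for positive literals. With $z$ as the vector of all unknowns, this is a model (1) with integer data of polynomial size.

*First, we bound the index.* On $W$ the constant terms disappear, so $\mu_j=\pi_{j-1}$ and the clause pairs contribute nothing. The three pairs with number $j$ contribute

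$$\alpha_j\beta_j-c_j(\alpha_j-\beta_j)=c_j^2+(\mu_j^2-\pi_j^2)/4 .$$

The sum over a chain is $\sum_jc_j^2-\pi_t^2/4$. Hence the index is at most $\nu$.

*Next, we construct solutions.* Given signs $\bar c_j=\pm1$, define $\bar\mu_j$ by (10), with $\bar\pi_j=\bar c_j(\bar\mu_j+2)$. Put $(\bar\alpha_j,\bar\beta_j)=(\bar\mu_j,0)$ if $\bar c_j=1$, and $(0,\bar\mu_j)$ otherwise. Induction gives $|\bar\pi_j|\le2^{j+3}-6$ and $\bar\mu_j\ge4$. The resulting point $\bar u\in\mathcal A$ is thus complementary in all chain pairs. Each $\bar\sigma$ is an integer, and it is nonnegative exactly when $\bar c$ satisfies the clause. So $\bar u\in S$ if and only if $\bar c$ satisfies the formula.

*Last, we prove the error bound.* Let $u\in\mathcal A$ and $r=r(u)$. Then $\alpha_j,\beta_j\ge-r$, $|c_j|\le1+r$ and $|\min\{\alpha_j,\beta_j\}|\le r$. Since $|\alpha_j-\beta_j|=\mu_j-2\min\{\alpha_j,\beta_j\}$, we get $|\pi_j|\le\mu_j+2+4r$. By (10) and induction,

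$$|\pi_j|\le2^{j+3}-6+4jr,\qquad 4-4(j-1)r\le\mu_j\le2^{j+3}-8+4(j-1)r .$$

Consequently,

$$\|u\|=O\big(K\sqrt n\,2^t(1+r)\big). \tag{11}$$

Suppose that $r\le1/(8K)$. Then $\mu_j>3$, so $\max\{\alpha_j,\beta_j\}>r$. Put $\bar c_j=1$ if $\alpha_j\ge\beta_j$, and $\bar c_j=-1$ otherwise. The pair $(\alpha_j,1-c_j)$ or $(\beta_j,1+c_j)$, respectively, forces $|c_j-\bar c_j|\le r$. Hence $|\pi_j-\bar c_j(\mu_j+2)|\le4r$, and induction gives

$$|\pi_j-\bar\pi_j|\le4jr,\qquad|\mu_j-\bar\mu_j|\le4(j-1)r .$$

It follows that every entry of $u-\bar u$ is at most $4Kr$ in absolute value. Moreover, $\bar\sigma\ge\sigma-Kr\ge-(K+1)r>-1$, so $\bar\sigma\ge0$. Thus $\bar u\in S$ and $\operatorname{dist}(u,S)\le4K\sqrt{2n}\,r$. Taking $r=0$ shows that every solution encodes a satisfying assignment.

Now suppose that $r>1/(8K)$ and that the formula is satisfiable. Applying (11) to $u$ and to a solution gives $\operatorname{dist}(u,S)=O(K^2\sqrt n\,2^t\,r)$.

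So for a satisfiable formula, (2) holds on all of $\mathcal A$ with $\eta=C_0K^2\sqrt n\,2^t$, where $C_0$ is an absolute constant. Run the assumed algorithm with this $\eta$, rounded up, for its guaranteed number of operations, and check its output. This decides satisfiability in $2^{t(\nu-\gamma)}=2^{(1-\gamma/\nu)K}$ operations times a polynomial. □

## VI. CONCLUSIONS

Every solvable model (1) can be solved exactly from any starting point. One linear system suffices near the solution set, and the bound (8) holds in general. For fixed $\nu\ge1$, its dependence $\eta^\nu$ is optimal up to logarithmic factors in the sense of Theorem 5.1, assuming SETH in the model of computation used.

The method is not polynomial for all data, since $\eta$ can be exponential in the input size and $\nu$ can be as large as $n$. Our counts refer to exact real arithmetic, and we have not studied rounding errors. We also do not know whether the saving $n/(12\eta^2)$ in the second term of $\Gamma$ has the best possible order.
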